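\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\ed{\mathrm{d}}
\def\brho{\boldsymbol{\rho}}
\def\bF{\boldsymbol{F}}
\def\Tc{\mathcal{T}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Rc{\mathcal{R}}
\def\Pc{\mathcal{P}}

\begin{document}

\title[Strong convergence of finite volume optimal transport]{Stability and strong convergence of finite volume schemes for optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

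\begin{abstract}
We study Two-Point Flux Approximation (TPFA) discretizations of the Benamou--Brenier problem on acute triangulations. Natale and Todeschi observed that the simplest such scheme produces oscillating densities and that nested meshes remove the oscillations, and they suggested that a hidden inf-sup condition is responsible. We identify such a condition, which compares the edges of the mesh with the direction of transport. For geodesics with a $C^3$ potential, we prove that it gives convergence of the density in $L^1$, with rates, for the nested scheme and for the harmonic reconstruction. No regularization is added and the density may vanish. We also explain the instability: on meshes and data for which these schemes converge, the simplest one empties every other triangle, and its $L^1$ error is at least one in the limit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

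A main reason to discretize optimal transport in its dynamical form is to compute the interpolation between two densities. Yet the interpolating density is the unknown about which numerical analysis says least. The action is not strictly convex and the problem has no regularizing effect, so a discrete density can oscillate at the scale of the mesh while the cost and the potential converge.

In this work we study this phenomenon for the finite volume schemes of Natale and Todeschi \cite{NT}. The last section of their paper asks where the oscillations come from, whether an inf-sup condition explains the success of nested meshes, and whether one can obtain convergence rates for the density and remove the assumption that it is bounded from below. We answer these questions for regular geodesics in the plane.

\subsection{Dynamical formulation}

Let $\Omega\subset\mathbb R^2$ be a closed convex polygon and let $\rho^{in},\rho^f$ be probability densities on $\Omega$. We write $\iint$ and $L^1$ for integrals and norms over $[0,1]\times\Omega$. The problem of Benamou and Brenier \cite{BB} is to minimize $\iint B(\rho,F)$ among the solutions of $\partial_t\rho+\nabla\cdot F=0$ with no flux through $\partial\Omega$ which join $\rho^{in}$ to $\rho^f$. Here $B(p,q)=|q|^2/(2p)$ for $p>0$, $B(0,0)=0$, and $B=+\infty$ otherwise. The pair $(\rho,\rho\nabla\phi)$ is optimal if it has the right endpoints and
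\begin{equation}\label{eq:geodesic}
\partial_t\rho+\nabla\cdot(\rho\nabla\phi)=0,\qquad \partial_t\phi+\tfrac12|\nabla\phi|^2=0,\qquad \nabla\phi\cdot n_{\partial\Omega}=0 .
\end{equation}
Throughout the paper we fix a \emph{regular geodesic}, by which we mean a solution of \eqref{eq:geodesic} with
\begin{equation}\label{eq:regular}
\phi\in C^3([0,1]\times\Omega),\qquad \sqrt{\rho^{in}}\in H^1(\Omega).
\end{equation}
No lower bound on $\rho$ is assumed. On a square, any two smooth positive densities are joined by a regular geodesic, since the optimal map preserves each side and is $C^{2,\alpha}$ up to the boundary \cite{Jh}.

We set $v=\nabla\phi$ and $S=\nabla^2\phi$, so that $\partial_tv=-Sv$, and we denote by $D$ the gradient in time and space. The flow of $v$ from time $t$ to time $t'$ is $X_{t,t'}(x)=x+(t'-t)v(t,x)$. It is a $C^2$ diffeomorphism of $\Omega$, and $v$ is constant along it. Since $\rho(t,\cdot)=(\rho^{in}\circ X_{t,0})\det\nabla X_{t,0}$, we have $\sqrt\rho\in H^1$ and $\rho\in W^{1,1}$ in time and space.

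\subsection{Discretization}

Discrete transport distances were shown to converge to the Wasserstein distance by Gigli and Maas \cite{GM} on the torus, and by Gladbach, Kopfer and Maas \cite{GKM} on TPFA meshes satisfying an isotropy condition. The latter authors also showed that, without isotropy, microscopic oscillations of the density lower the limit cost; see \cite{GKMP} for the resulting homogenization theory. Lavenant \cite{Lav} proved that a large class of fully discrete schemes, including that of Erbar, Rumpf, Schmitzer and Simon \cite{ERSS}, converge for arbitrary measures. In these works the densities converge only weakly.

The known error estimates concern other quantities. Natale and Todeschi \cite{NT} obtained rates for the cost and the potential when the solution is smooth and positive. Ishida and Lavenant \cite{IL}, for a scheme with numerical viscosity, obtained a rate for the cost with arbitrary data, and rates for the potential and the velocity under mild regularity. Convergence of the density in norm has been observed in computations, for instance in \cite{NT,FLOL}, but we are not aware of a proof for an unregularized scheme.

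The experiments in \cite{NT} indicate that it can in fact fail on isotropic triangular meshes. The remedy proposed there, following an idea of Facca, Daneri, Cardin and Putti \cite{FDCP} for the $L^1$ cost, is to place the potential on a finer mesh than the density. This nested scheme is also the basis of the solvers in \cite{FTNB}. Replacing the linear mean by the harmonic mean in the action was found to help as well.

\subsection{Stability and convergence}

We consider all four schemes of \cite{NT}: single or nested mesh, linear or harmonic reconstruction. We call the single mesh with linear reconstruction the \emph{plain} scheme, and the other three \emph{stabilized}. Our results are the following.
\begin{enumerate}
\item The stabilized schemes satisfy an inf-sup inequality for the density (proposition \ref{prop:stability}), provided one can pass from each triangle to its neighbors by a short path which crosses only edges transversal to $v$. Its constant is of order $h^{2/3}$ for the linear reconstruction and $h^{1/2}$ for the harmonic one. This degenerates, but more slowly than the consistency error, which is of order $h$.
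\item The densities of the stabilized schemes converge in $L^1$ (theorem \ref{th:density}), at rates $h^{1/3}$ and $h^{1/2}$ under uniform transversality. On meshes in general position, convergence holds for every regular geodesic along which almost all the mass moves. On periodic or uniformly refined meshes, it holds unless too much mass travels nearly parallel to an edge (corollary \ref{cor:meshes}).
\item On uniformly refined meshes, the plain scheme converges weakly but not strongly as soon as an explicit expression in $v$ and $S$ is nonzero on a set of positive mass. On that set it empties every other triangle (theorem \ref{th:oscillations}).
\end{enumerate}
The mechanism behind the nested scheme is that the density of each triangle has to satisfy three continuity equations instead of one. Because a triangle has an odd number of sides, these can be solved to give one equation for each edge, and the equation of an edge controls the jump of the density across it.

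\subsection{Structure of the paper}

Section \ref{sec:scheme} recalls the schemes and introduces the inf-sup condition. Section \ref{sec:convergence} proves stability and convergence. Section \ref{sec:oscillations} treats the plain scheme, and section \ref{sec:perspectives} lists what remains open.

\section{Finite volume discretization}\label{sec:scheme}

\subsection{The discretization of $\Omega$}

Let $\Tc'$ be a conforming triangulation of $\Omega$ by closed acute triangles. A triangle $T$ has area $m_T$ and circumcenter $x_T$. An edge $e$ of $T$ has length $m_e$, midpoint $x_e$ and outward normal $n_{T,e}$, and $d_{T,e}=|x_e-x_T|$. For an interior edge $e=T|U$ we set $d_e=d_{T,e}+d_{U,e}$. The time step is $\tau=1/(N+1)$ with $N\geq1$, and $t^k=k\tau$. We assume that, for a fixed $\zeta\geq1$,
\begin{equation}\label{eq:mesh}
m_e\leq h,\qquad d_{T,e}\geq h/\zeta,\qquad \tau\leq\zeta h .
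\end{equation}
The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\Omega$, $\zeta$ and the geodesic. We always assume that $h$ is smaller than a constant of this kind.

The fluxes live on a second mesh $\Tc$. In the \emph{single mesh} case $\Tc=\Tc'$. In the \emph{nested} case each $T$ is cut into three quadrilaterals by the segments $[x_T,x_e]$, and the quadrilateral containing the vertex $z$ has center $(z+x_T)/2$. We denote the cells of $\Tc$ by $K,L$ and their faces by $\sigma$, and define $m_K$, $x_K$, $m_\sigma$, $n_{K,\sigma}$, $d_{K,\sigma}$, $d_\sigma$ as above. The set of faces of $K$ not contained in $\partial\Omega$ is $\Sigma_K$. Unless otherwise indicated, $\sum_e$ and $\sum_\sigma$ run over interior edges and faces.

In the nested case, $d_{K,\sigma}=d_{T,e}/2$ if $K\subset T$ and $\sigma\subset e$, while $d_{K,\sigma}=d_{L,\sigma}$ if $\sigma=K|L$ lies inside a triangle. In both cases $x_K+d_{K,\sigma}n_{K,\sigma}$ is the midpoint of $\sigma$. The divergence theorem then gives the isotropy identity (see \cite{GKM})
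\begin{equation}\label{eq:isotropy}
\sum_{\sigma\subset\partial K}m_\sigma d_{K,\sigma}\,n_{K,\sigma}\otimes n_{K,\sigma}=m_K\,\mathrm{Id}.
\end{equation}

\subsection{Discrete spaces and operators}

For a sequence $(a^k)_{k=0}^{N+1}$ and $1\leq k\leq N+1$ we write
\[
\bar a^k=\frac{a^k+a^{k-1}}2,\qquad \dot a^k=\frac{a^k-a^{k-1}}\tau,
\]
and we often omit $k$. In particular $\bar t^k$ is the midpoint of $I_k=[t^{k-1},t^k]$. For numbers attached to time steps and triangles we set
\[
\langle a\rangle=\sum_{k=1}^{N+1}\tau\sum_{T\in\Tc'}m_T\,a_T^k .
\]
On an interior edge $e=T|U$ we set $n_e=n_{T,e}$, $[a]_e=a_U-a_T$ and $\nu_e^k=v(\bar t^k,x_e)\cdot n_e$. The product $\nu_e[a]_e$ does not depend on the orientation of $e$.

A discrete density is a family $\brho=(\rho_T^k)$ of nonnegative numbers, with $\rho_K=\rho_T$ for $K\subset T$. We denote by $\rho_h$ the function which equals $\rho_T^k$ on $\{t^k\}\times T$ and is affine in time on each $I_k$. We denote by $\hat\rho_T$ the sum of $\bar\rho$ over $T$ and the triangles sharing an edge with it. A discrete flux is a family $\bF=(F^k_{K,\sigma})$, $1\leq k\leq N+1$, with $F_{K,\sigma}=-F_{L,\sigma}$ for $\sigma=K|L$ and $F_{K,\sigma}=0$ on $\partial\Omega$. The reconstruction $\Rc_\sigma$ of the density on $\sigma=K|L$ is either linear or harmonic:
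\[
\Lc_\sigma=\frac{d_{K,\sigma}\bar\rho_K+d_{L,\sigma}\bar\rho_L}{d_\sigma},\qquad
\Hc_\sigma=\frac{d_\sigma\,\bar\rho_K\bar\rho_L}{d_{K,\sigma}\bar\rho_L+d_{L,\sigma}\bar\rho_K}.
\]
Here and below $0/0=0$. A direct computation gives
\begin{equation}\label{eq:LH}
\Lc_\sigma-\Hc_\sigma=\frac{d_{K,\sigma}d_{L,\sigma}}{d_\sigma}\,\frac{(\bar\rho_K-\bar\rho_L)^2}{d_{K,\sigma}\bar\rho_L+d_{L,\sigma}\bar\rho_K}.
\end{equation}

\subsection{Discrete problem}

The schemes of \cite{NT} minimize
\[
\Bc(\brho,\bF)=\sum_k\tau\sum_\sigma m_\sigma d_\sigma\,B(\Rc_\sigma,F_{K,\sigma})
\]
under the constraints
\begin{equation}\label{eq:continuity}
m_K\dot\rho_K+\sum_{\sigma\in\Sigma_K}m_\sigma F_{K,\sigma}=0,\qquad \rho_T^0=\fint_T\rho^{in},\qquad \rho_T^{N+1}=\fint_T\rho^f .
\end{equation}
We call a pair \emph{admissible} if it satisfies \eqref{eq:continuity} and has finite action. Its density has unit mass at all times. Minimizers exist, and we will not need them to be unique. For a continuous function $\psi$, set $\psi_K^k=\psi(t^k,x_K)$. Summation by parts in \eqref{eq:continuity} gives
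\begin{equation}\label{eq:parts}
\sum_Km_K(\rho_K^{N+1}\psi_K^{N+1}-\rho_K^0\psi_K^0)=\sum_k\tau\Big(\sum_Km_K\bar\rho_K\dot\psi_K+\sum_{\sigma=K|L}m_\sigma F_{K,\sigma}(\bar\psi_L-\bar\psi_K)\Big).
\end{equation}

\subsection{The inf-sup condition}

For $e=T|U$, let $\Pc_e$ be the set of paths from $T$ to $U$ through adjacent triangles which cross at most $\zeta$ edges. We identify a path with the list of edges it crosses, oriented along the path.

\begin{definition}\label{def:infsup}
Let $\omega:[0,1]\times\Omega\to[0,1]$ be $\zeta$-Lipschitz. The mesh satisfies the \emph{inf-sup condition with weight $\omega$} if, for all $t$ and all interior edges $e$,
\begin{equation}\label{eq:infsup}
\max_{\pi\in\Pc_e}\ \min_{e'\in\pi}\ |v(t,x_e)\cdot n_{e'}|\ \geq\ \omega(t,x_e)\,|v(t,x_e)| .
\end{equation}
\end{definition}

Since $[a]_e=\sum_{e'\in\pi}[a]_{e'}$, the condition says that the whole gradient of a piecewise constant function is locally controlled by its derivative in the single direction $v$. It degenerates where $v$ is parallel to a long straight line of edges.

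\begin{example}[Finitely many directions]\label{ex:finite}
Suppose that all the normals $n_e$ belong to a finite set $\mathcal N$ independent of $h$. This is the case for periodic meshes and for the uniform refinements of a given triangulation. The path which crosses only $e$ gives \eqref{eq:infsup} with $\omega=c\min_{n\in\mathcal N}|v\cdot n|$.
\end{example}

\begin{example}[General position]\label{ex:general}
We say that a family of meshes is \emph{in general position} if there is $\alpha>0$ with the following property. Each interior edge $e$ has an endpoint $z\notin\partial\Omega$ such that the line containing $e$ makes an angle at least $2\alpha$ with the lines containing the other edges at $z$. This is similar in spirit to the exclusion of singular vertices in \cite{SV}. Enlarging $\zeta$ if necessary, \eqref{eq:infsup} then holds for \emph{every} $v$ with the constant weight $\omega=\sin\alpha$. Indeed, we cross $e$ if it makes an angle at least $\alpha$ with $v$, and we go around $z$ otherwise.

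Any family satisfying \eqref{eq:mesh}, in which each interior edge has an interior endpoint, can be put in general position by a small perturbation. Fix a small $\lambda>0$ and move the interior vertices one at a time, each by at most $\lambda h$. Place each of them at distance at least $\lambda^2h$ from all lines through two other vertices within distance $3h$. This is possible because the excluded part of the disc has area at most $C\lambda^3h^2$. At the end, any two edges at an interior vertex span a triangle of area at least $c\lambda^2h^2$, as one sees from the last of its vertices to be moved. Hence one can take $\alpha=c\lambda^2$.
\end{example}

\section{Convergence to the continuous problem}\label{sec:convergence}

We measure the distance of an admissible pair from the geodesic by a modulated energy, a variant of the one used in \cite{NT} for the potential. With $g_{K,\sigma}=(\bar\phi_L-\bar\phi_K)/d_\sigma$, we set
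\begin{gather*}
\Ec_\sigma=B(\Rc_\sigma,F_{K,\sigma}-\Rc_\sigma g_{K,\sigma})+\tfrac12(\Lc_\sigma-\Rc_\sigma)g_{K,\sigma}^2,\qquad \Ec=\sum_k\tau\sum_\sigma m_\sigma d_\sigma\Ec_\sigma,\\
\delta=(\Ec+h^2)^{1/2},\qquad E=\|\rho_h-\rho\|_{L^1}\leq2 .
\end{gather*}
Both terms of $\Ec_\sigma$ are nonnegative. We will bound $E$ in terms of $\delta$ for all admissible pairs, and then bound $\delta$ for minimizers.

\subsection{Consistency}

The first two lemmas hold for all four schemes.

\begin{lemma}\label{lem:action}
There are numbers $c_h$ and $r_T^k$ such that every admissible pair satisfies
\begin{equation}\label{eq:action}
\Bc=c_h+\Ec-\langle\bar\rho\,r\rangle .
\end{equation}
With $\kappa=1/2$ for the single mesh and $\kappa=1/8$ for the nested one,
\begin{equation}\label{eq:residual}
m_Tr_T=\kappa\sum_{e\subset\partial T,\ e\not\subset\partial\Omega}m_ed_{T,e}d_e\,(v\cdot n_{T,e})(n_{T,e}\cdot Sn_{T,e})+O(h^4),
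\end{equation}
where $v$ and $S$ are evaluated at $(\bar t,x_e)$. In particular $r_T=O(h)$. Moreover, there are functions $w_e:[0,1]\to\mathbb R^2$ with $|w_e|+|w_e'|\leq C$ such that
\begin{equation}\label{eq:residualjump}
\langle\bar\rho\,r\rangle=h^3\sum_k\tau\sum_ew_e(\bar t^k)\cdot v(\bar t^k,x_e)\,[\bar\rho^k]_e+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $B(\Rc_\sigma,F_{K,\sigma})=\Ec_\sigma+F_{K,\sigma}g_{K,\sigma}-\frac12\Lc_\sigma g_{K,\sigma}^2$. Let $c_h$ be the left-hand side of \eqref{eq:parts} for $\psi=\phi$. Then \eqref{eq:action} holds with
\[
m_Tr_T=\sum_{K\subset T}\Big(m_K\dot\phi_K+\frac12\sum_{\sigma\in\Sigma_K}m_\sigma d_{K,\sigma}g_{K,\sigma}^2\Big).
\]
Taylor expansion at $(\bar t,x_K)$ gives, with $n=n_{K,\sigma}$,
\[
\dot\phi_K=-\tfrac12|v|^2+O(h^2),\qquad g_{K,\sigma}^2=(v\cdot n)^2+d_\sigma(v\cdot n)(n\cdot Sn)+O(h^2).
\]
On a boundary face $(v\cdot n)^2=O(h^2)$. By \eqref{eq:isotropy}, the contribution of $K$ is therefore
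\[
\frac12\sum_{\sigma\in\Sigma_K}m_\sigma d_{K,\sigma}d_\sigma(v\cdot n)(n\cdot Sn)+O(h^4).
\]
Moving the point of evaluation by $O(h)$ changes this by $O(h^4)$. In the nested case the two contributions of each face inside $T$ cancel, and the distances attached to the other faces are halved. This proves \eqref{eq:residual}.

Next we rewrite \eqref{eq:residual} in conservative form. Let $y=x-x_T$. Cutting $T$ into three triangles with apex $x_T$ gives
\begin{equation}\label{eq:moment}
\int_Ty\,\ed x=\frac13\sum_{e\subset\partial T}m_ed_{T,e}^2\,n_{T,e}.
\end{equation}
For a constant vector $v$ and a constant symmetric matrix $S$, the divergence theorem applied to $(y\cdot Sy)v$ gives, with $n=n_{T,e}$,
\[
\sum_{e\subset\partial T}\Big(m_ed_{T,e}^2\,n\cdot Sn+\frac{m_e^3}{12}\,n^\perp\cdot Sn^\perp\Big)(v\cdot n)=2Sv\cdot\int_Ty\,\ed x .
\]
The case $S=\mathrm{Id}$ and \eqref{eq:moment} show that $\int_Ty\,\ed x=-\frac1{12}\sum_{e\subset\partial T}m_e^3n$. Hence
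\[
\sum_{e\subset\partial T}m_ed_{T,e}^2(v\cdot n)(n\cdot Sn)=-\sum_{e\subset\partial T}\frac{m_e^3}{12}\big((v\cdot n)(n^\perp\cdot Sn^\perp)+2n\cdot Sv\big).
\]
Up to $O(h^4)$ this remains true with the actual $v$ and $S$ evaluated at $(\bar t,x_e)$. Boundary edges then drop out of both sides, since $v\cdot n=0$ and $n\cdot Sv=-\partial_t(v\cdot n)=0$ there. Inserting $d_{T,e}d_e=d_{T,e}^2+d_{T,e}d_{U,e}$ in \eqref{eq:residual}, we find that $m_Tr_T$ equals, up to $O(h^4)$, the sum over the interior edges $e=T|U$ of
\[
\kappa\,v\cdot\Big(m_ed_{T,e}d_{U,e}(n\cdot Sn)\,n-\frac{m_e^3}{12}\big((n^\perp\cdot Sn^\perp)\,n+2Sn\big)\Big).
\]
This expression changes sign when $T$ and $U$ are exchanged. We call it $-h^3v\cdot w_e$, multiply by $\tau\bar\rho_T$ and sum to obtain \eqref{eq:residualjump}.
\end{proof}

We will use lowest order Raviart--Thomas fields \cite{RT}. These have the form $a+b(x-x_T)$ on each triangle, with $a\in\mathbb R^2$ and $b\in\mathbb R$, and have continuous normal components. Their normal component is constant along any segment in $T$, and their size on $T$ is controlled by their normal components on the three edges.

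\begin{lemma}\label{lem:competitor}
There is an admissible pair $(\brho^*,\bF^*)$ with $\Ec(\brho^*,\bF^*)+|\langle\bar\rho^*r\rangle|\leq Ch^2$. If $\rho^{in}$ is continuous, then $\rho_h^*\to\rho$ uniformly as $h\to0$.
\end{lemma}

\begin{proof}
Let $a_T(t)=\fint_T\rho(t,\cdot)$, and let $f(t,\cdot)$ be the Raviart--Thomas field with the same fluxes as $\rho v$ through the edges. Then $a_T'+\nabla\cdot f=0$ on $T$, and the trace and Poincar\'e inequalities give
\begin{equation}\label{eq:trace}
\sup_T|f-a_Tv|+\max_{e\subset\partial T}\Big|\fint_e\rho-a_T\Big|\leq Ch\fint_T(|\nabla\rho|+\rho).
\end{equation}
To handle vacuum we average in time over overlapping intervals. Let $\lambda_k$ be the uniform probability measure on $[t^{k-1},t^{k+1}]$ for $1\leq k\leq N$, and let $\lambda_0,\lambda_{N+1}$ be the Dirac masses at $0$ and $1$. The function $\theta_k(t)=(\lambda_{k-1}-\lambda_k)([0,t])/\tau$ satisfies $0\leq\theta_k\leq1/\tau$, has integral one, and is supported in $\tilde I_k=[t^{k-2},t^{k+1}]\cap[0,1]$. The pair
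\[
\rho_T^{*,k}=\int a_T\,\ed\lambda_k,\qquad F_{K,\sigma}^{*,k}=\int\theta_k\,(f\cdot n_{K,\sigma})|_\sigma\,\ed t
\]
satisfies \eqref{eq:continuity}, because $\dot\rho_T^{*,k}=\int\theta_ka_T'\,\ed t$. The last assertion of the lemma is clear.

By construction $\bar\rho_T^{*,k}\geq\frac12\fint_{\tilde I_k\times T}\rho$. Set $J_T^k=\fint_{\tilde I_k\times T}(|D\sqrt\rho|^2+\rho)$, so that $\langle J\rangle\leq C$. By the Cauchy--Schwarz inequality,
\[
\fint_{\tilde I_k\times T}(|D\rho|+\rho)\leq C(\bar\rho_T^*J_T)^{1/2}.
\]
The oscillation of $a_T$ on $\tilde I_k$ is at most $3\tau$ times the left-hand side. So \eqref{eq:trace} gives, for all faces $\sigma\subset T$ and edges $e\subset\partial T$,
\begin{equation}\label{eq:competitor}
|F^*_{K,\sigma}-\bar\rho_T^*g_{K,\sigma}|+\Big|\fint_{\tilde I_k\times e}\rho-\bar\rho_T^*\Big|\leq Ch(\bar\rho_T^*J_T)^{1/2}.
\end{equation}
Thus $\Ec_\sigma\leq Ch^2J_T$ on the faces inside $T$. Let now $\sigma\subset e=T|U$, with $p=\bar\rho_T^*\leq q=\bar\rho_U^*$. By \eqref{eq:competitor}, $(q-p)^2\leq Ch^2q\,(J_T+J_U)$. Since $p\leq\Rc_\sigma\leq q$, we have $(\Rc_\sigma-p)^2/\Rc_\sigma\leq(q-p)^2/q$. Using also \eqref{eq:LH},
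\[
\Ec_\sigma\leq\frac{(F_{K,\sigma}^*-p\,g_{K,\sigma})^2}p+C\frac{(q-p)^2}q\leq Ch^2(J_T+J_U).
\]
This includes the case $p=0$, in which $F^*_{K,\sigma}=0$. Hence $\Ec\leq Ch^2$. Finally $\sum_k\tau\sum_eh^2|[\bar\rho^*]_e|\leq Ch$, and \eqref{eq:residualjump} bounds $\langle\bar\rho^*r\rangle$.
\end{proof}

\subsection{Stability}

In the rest of this section the scheme is stabilized and $(\brho,\bF)$ is any admissible pair. Let $F_{T,e}$ be the mean of the outward fluxes of $T$ over the one or two faces contained in $e$, so that $m_T\dot\rho_T+\sum_{e\subset\partial T}m_eF_{T,e}=0$. Local errors will be bounded by
\[
Q_T=h\hat\rho_T+\Big(\hat\rho_T\sum_{\sigma\subset T}\Ec_\sigma\Big)^{1/2},
\]
where $\Ec_\sigma=0$ on $\partial\Omega$. For any numbers $a_T^k\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\langle Qa\rangle\leq C\delta\,\langle\hat\rho\,a^2\rangle^{1/2},\qquad\text{in particular}\quad\langle Q\rangle\leq C\delta .
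\end{equation}
The next lemma is the only place where the stabilization enters.

\begin{lemma}[One equation for each edge]\label{lem:edge}
For every edge $e$ of every triangle $T$,
\begin{equation}\label{eq:edgeflux}
F_{T,e}=\bar\rho_T\,v(\bar t,x_e)\cdot n_{T,e}-\tfrac12d_{T,e}\dot\rho_T+O(Q_T).
\end{equation}
If $e\subset\partial\Omega$ then $h\dot\rho_T=O(Q_T)$, and if $e=T|U$ then
\begin{equation}\label{eq:edge}
d_{T,e}^2\,\dot\rho_T=-\frac{2d_{T,e}d_{U,e}}{d_e}\,\nu_e[\bar\rho]_e+O(hQ_T).
\end{equation}
In particular $h|\dot\rho_T|\leq C(\hat\rho_T+Q_T)$. For the harmonic reconstruction we also have $\nu_e[\bar\rho]_e=O(Q_T)$.
\end{lemma}

\begin{proof}
Both $|F_{K,\sigma}-\Rc_\sigma g_{K,\sigma}|$ and $(\Lc_\sigma-\Rc_\sigma)|g_{K,\sigma}|$ are at most $(2\Lc_\sigma\Ec_\sigma)^{1/2}$. Hence, on the faces $\sigma\subset T$ which are not on $\partial\Omega$,
\begin{equation}\label{eq:face}
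F_{K,\sigma}=\Lc_\sigma\,v\cdot n_{K,\sigma}+O(Q_T),
\end{equation}
with $v$ evaluated at any point of $I_k\times T$.

For the harmonic reconstruction, \eqref{eq:LH} gives $|g_{K,\sigma}[\bar\rho]_e|\leq C(\hat\rho_T\Ec_\sigma)^{1/2}$ for $\sigma\subset e$, and so $\nu_e[\bar\rho]_e=O(Q_T)$. Then \eqref{eq:face} gives $F_{T,e}=\bar\rho_Tv(\bar t,x_T)\cdot n_{T,e}+O(Q_T)$, which is also true on boundary edges. As $\sum_{e\subset\partial T}m_en_{T,e}=0$, the continuity equation yields $h\dot\rho_T=O(Q_T)$, and \eqref{eq:edgeflux} follows.

For the nested mesh, consider the vector field
\begin{equation}\label{eq:V}
V_T(x)=\bar\rho_T\,v(\bar t,x_T)-\tfrac12\dot\rho_T\,(x-x_T).
\end{equation}
Its divergence is $-\dot\rho_T$, so \eqref{eq:continuity} gives $\sum_{\sigma\subset\partial K}m_\sigma(F_{K,\sigma}-V_T\cdot n_{K,\sigma})=0$ for each of the three cells $K\subset T$. The faces inside $T$ contain $x_T$, so the second term of $V_T$ is tangent to them, and their contribution is $O(hQ_T)$ by \eqref{eq:face}. The two halves of an edge $e$ have the same $\Lc_\sigma$, so each of them carries the flux $F_{T,e}+O(Q_T)$. The numbers $z_e=m_e(F_{T,e}-V_T\cdot n_{T,e})$ therefore satisfy
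\[
z_{e_1}+z_{e_2}=O(hQ_T),\qquad z_{e_2}+z_{e_3}=O(hQ_T),\qquad z_{e_3}+z_{e_1}=O(hQ_T).
\]
This system is invertible. Hence $z_e=O(hQ_T)$, which is \eqref{eq:edgeflux}.

On a boundary edge, $F_{T,e}$ and $v(\bar t,x_e)\cdot n_{T,e}$ vanish, so $h\dot\rho_T=O(Q_T)$. On an interior edge, $\Lc_\sigma=\bar\rho_T+(d_{U,e}/d_e)[\bar\rho]_e$, and comparing \eqref{eq:face} with \eqref{eq:edgeflux} gives \eqref{eq:edge}.
\end{proof}

The main term on the right of \eqref{eq:edge} is symmetric in $T$ and $U$. This produces a cancellation in the weak form of the continuity equation, on any mesh.

\begin{lemma}\label{lem:weak}
For $\psi\in C^2([0,1]\times\Omega)$ and $0\leq j\leq N+1$,
\[
\bigg|\int_\Omega\rho_h\psi\,\Big|_{t=0}^{t=t^j}-\int_0^{t^j}\!\!\int_\Omega\rho_h(\partial_t\psi+v\cdot\nabla\psi)\bigg|\leq C\big\langle Q\,\|\nabla\psi\|+h^2|\dot\rho|\,\|D\nabla\psi\|\big\rangle,
\]
where $\|\cdot\|$ is the supremum over $I_k\times T$.
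\end{lemma}

\begin{proof}
On $I_k$, let $F_h$ be the Raviart--Thomas field with normal components $F_{T,e}$. Then $\partial_t\rho_h+\nabla\cdot F_h=0$ with no boundary flux, so the quantity to be estimated is $\int_0^{t^j}\!\int_\Omega(F_h-\rho_hv)\cdot\nabla\psi$. By \eqref{eq:edgeflux}, $F_h=V_T+O(Q_T)$ on $T$, with $V_T$ as in \eqref{eq:V}. Hence
\begin{equation}\label{eq:Fh}
F_h-\rho_hv=-(t-\bar t)\dot\rho_Tv-\tfrac12\dot\rho_T(x-x_T)+O(Q_T)\qquad\text{on }I_k\times T .
\end{equation}
Since $t-\bar t$ has zero mean on $I_k$, the first term contributes at most $C\langle h^2|\dot\rho|(\|\nabla\psi\|+\|D\nabla\psi\|)\rangle$, and $h^2|\dot\rho|\leq CQ$. For the second term, \eqref{eq:moment} gives
\[
\dot\rho_T\int_T(x-x_T)\cdot\nabla\psi=\frac13\sum_{e\subset\partial T}m_ed_{T,e}^2\dot\rho_T\,n_{T,e}\cdot\nabla\psi(t,x_e)+O\big(h^4|\dot\rho_T|\,\|D\nabla\psi\|\big).
\]
We sum over $T$ and collect the terms by edges. By lemma \ref{lem:edge}, $d_{T,e}^2\dot\rho_T-d_{U,e}^2\dot\rho_U=O(h(Q_T+Q_U))$ on interior edges and $d_{T,e}^2\dot\rho_T=O(hQ_T)$ on boundary edges. The edge terms thus contribute at most $C\langle Q\|\nabla\psi\|\rangle$.
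\end{proof}

We now estimate the oscillations at the scale of the mesh, as measured by
\[
A=\delta+h\langle|\dot\rho|\rangle+\sum_k\tau\sum_eh^2\,|\nu_e[\bar\rho]_e| .
\]
With the linear reconstruction, a jump at a given time can be paid for by a large $\dot\rho$. We will see that it cannot last, by an argument in the style of the Landau--Kolmogorov inequality.

\begin{lemma}\label{lem:jumps}
We have $A\leq C(\Lambda\delta+E/\Lambda)$ for all $1\leq\Lambda\leq1/h$. For the harmonic reconstruction, $A\leq C\delta$.
\end{lemma}

\begin{proof}
By lemma \ref{lem:edge} and \eqref{eq:CS}, the second assertion holds, and for the first it suffices to bound the last term of $A$. Fix $e=T|U$ and write $y^k=[\rho^k]_e$, $\nu=\nu_e$, $z=\nu\bar y$ and $Q_e=Q_T+Q_U$. Equation \eqref{eq:edge}, written for $T$ and for $U$, gives
\begin{equation}\label{eq:ode}
z=-b_1h\dot\rho_T+O(Q_e),\qquad h\dot y=b_2\,\nu\bar y+O(Q_e),
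\end{equation}
where $b_1,b_2$ are bounded and independent of time. Set $D_e=\sum_k\tau Q_e^k+h|y^0|+h|y^{N+1}|$. Then $\sum_eh^2D_e\leq C\delta$. Note also that $h|y^k|\leq2Q_e^k$ for $k\geq1$, and that $|\nu^{k+1}-\nu^k|\leq C\tau$.

We first show that
\begin{equation}\label{eq:var}
h\sum_{k=1}^N|z^{k+1}-z^k|\leq CD_e .
\end{equation}
We have $|y^k|-|y^{k-1}|=\tau\theta^k\dot y^k$ with $\theta^k=2\bar y^k/(|y^k|+|y^{k-1}|)\in[-1,1]$. By \eqref{eq:ode} and $\tau\leq\zeta h$,
\[
|y^k|+|y^{k-1}|=\max(2|\bar y|,\tau|\dot y|)\leq C(|\bar y|+Q_e),
\]
so that $\theta\bar y\geq c(|\bar y|-Q_e)$. We multiply the second equation in \eqref{eq:ode} by $\tau\,\mathrm{sign}(b_2)\,\nu\theta$, sum over $k$, and sum by parts:
\[
c|b_2|\sum_k\tau\nu^2|\bar y|\leq h\Big|\sum_k\nu^k(|y^k|-|y^{k-1}|)\Big|+CD_e\leq CD_e .
\]
Using the same equation again, $h\sum_k\tau|\nu\dot y|\leq CD_e$. Now \eqref{eq:var} follows from the identity
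\[
z^{k+1}-z^k=(\nu^{k+1}-\nu^k)y^k+\tfrac\tau2(\nu^{k+1}\dot y^{k+1}+\nu^k\dot y^k).
\]

Regard $z$ and $Q_e$ as step functions of time. Let $a_T(t)=\fint_T\rho$ and $u(t)=\fint_T(\rho_h-\rho)$, so that $z=-b_1h(u'+a_T')+O(Q_e)$. Divide $[0,1]$ into intervals $I$ of equal length $l\in[\Lambda h/2,\Lambda h]$. On each of them, let $\chi$ be the symmetric hat function of integral one which vanishes at the endpoints. Integrating $\chi u'$ by parts,
\[
\int_I|z|\leq l\operatorname{Var}_Iz+l\Big|\int_I\chi z\Big|\leq l\operatorname{Var}_Iz+C\int_I\Big(\frac hl|u|+h|a_T'|+Q_e\Big).
\]
We multiply by $h^2$ and sum over $I$ and $e$. By \eqref{eq:var} the result is at most $C(\Lambda\delta+E/\Lambda+h+\delta)$.
\end{proof}

From now on the mesh satisfies the inf-sup condition with weight $\omega$. For $0<s\leq1$ we set
\[
G_s=\{\omega|v|>s\},\qquad \mu(s)=\iint_{\{\omega|v|\leq s\}}\rho,\qquad
\beta_h(s)=\begin{cases}s^{4/3}h^{2/3}&\text{if }\Rc=\Lc,\\ s^{1/2}h^{1/2}&\text{if }\Rc=\Hc.\end{cases}
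\]

\begin{proposition}[Stability]\label{prop:stability}
For every admissible pair and every $s\in[h^{1/4},1]$,
\[
\|\rho_h-\rho\|_{L^1}\leq C\Big(\mu(s)+\frac\delta{\beta_h(s)}\Big),\qquad \|\rho_h-\rho\|_{L^1(G_s)}\leq C\Big(\frac\delta{\beta_h(s)}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $h\leq\varepsilon\leq\sqrt h$, let $\chi_\varepsilon$ be a standard mollifier supported in the disc of radius $\varepsilon$, and set
\[
\Pi f(x)=\int_\Omega\chi_\varepsilon(x-y)f(y)\,\ed y\,\Big/\int_\Omega\chi_\varepsilon(x-y)\,\ed y .
\]
The denominator is bounded from below. So $\Pi$ is bounded on $L^1(\Omega)$, and its adjoint satisfies $|\nabla^i\Pi^*f|\leq C\varepsilon^{-i}\|f\|_\infty$ for $i\leq2$. As $\Omega$ is convex, $\|f-\Pi f\|_{L^1(G)}$ is at most $C\varepsilon$ times the total variation of $f$ in the $\varepsilon$-neighborhood of $G$ inside $\Omega$.

We start with the scales above $\varepsilon$. For $|f|\leq1$, the function $\psi(t,x)=(\Pi^*f)(X_{t,t^j}(x))$ solves $\partial_t\psi+v\cdot\nabla\psi=0$, so $\int_\Omega\rho\psi$ is constant in time. Since $\|\rho_h(0,\cdot)-\rho^{in}\|_{L^1(\Omega)}\leq Ch$, lemma \ref{lem:weak} bounds $\|\Pi(\rho_h-\rho)(t^j,\cdot)\|_{L^1(\Omega)}$ by $C(\delta/\varepsilon+hA/\varepsilon^2)$ for every $j$. Moreover, $\rho$ is within $Ch$ in $L^1$ of its piecewise affine interpolation in time. Hence
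\[
\|\Pi(\rho_h-\rho)\|_{L^1}\leq C(\delta/\varepsilon+hA/\varepsilon^2).
\]

We turn to the scales below $\varepsilon$. Let $t\in I_k$ and let $e$ be an interior edge within distance $\varepsilon$ of the section of $G_s$ at time $t$. Then $(\omega|v|)(\bar t^k,x_e)\geq s-C\sqrt h$. By \eqref{eq:infsup} there is a path $\pi\in\Pc_e$ along which $|\nu_{e'}|\geq s-C\sqrt h\geq s/2$, and so
\[
|[\bar\rho]_e|\leq\frac2s\sum_{e'\in\pi}|\nu_{e'}[\bar\rho]_{e'}| .
\]
Each edge belongs to a bounded number of such paths. The function $\bar\rho_h$ equal to $\bar\rho_T^k$ on $I_k\times T$ therefore satisfies $\|\bar\rho_h-\Pi\bar\rho_h\|_{L^1(G_s)}\leq C\varepsilon A/(sh)$. We also have $\|\rho_h-\bar\rho_h\|_{L^1}\leq CA$ and $\|\rho-\Pi\rho\|_{L^1}\leq C\varepsilon$, and both are at most $C\varepsilon A/(sh)$. Writing $E_s=\|\rho_h-\rho\|_{L^1(G_s)}$, we conclude that
\begin{equation}\label{eq:twoscale}
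E_s\leq C\Big(\frac\delta\varepsilon+\frac{hA}{\varepsilon^2}+\frac{\varepsilon A}{sh}\Big).
\end{equation}
Since $\rho_h$ and $\rho$ have the same mass,
\begin{equation}\label{eq:scheffe}
E=2\iint(\rho-\rho_h)_+\leq2E_s+2\mu(s).
\end{equation}

Let $\beta=\beta_h(s)$ and $\eta=\delta/\beta$. We have $h\leq\beta\leq1$ and $\eta\geq h$, and we may assume $\eta\leq1$. For the harmonic reconstruction take $\varepsilon=\beta$. As $A\leq C\delta$, \eqref{eq:twoscale} gives $E_s\leq C\eta$, and both estimates follow.

For the linear reconstruction take $\varepsilon=(sh^2)^{1/3}\geq\beta$, for which $h/\varepsilon^2=\varepsilon/(sh)=\beta^{-1/2}$. Lemma \ref{lem:jumps} with $\Lambda=\lambda\beta^{-1/2}$ turns \eqref{eq:twoscale} into
\[
E_s\leq C(\lambda\eta+E/\lambda),\qquad 1\leq\lambda\leq h^{-1/2}.
\]
Taking for $\lambda$ a large constant and using \eqref{eq:scheffe}, we obtain the first estimate. Taking $\lambda=\eta^{-1/2}$ and using $E\leq2$, we obtain the second.
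\end{proof}

\begin{remark}\label{rmk:infsup}
For the linear reconstruction and a fixed positive $\brho$, the smallest value of $\sqrt{2\Ec}$ over all admissible fluxes is
\[
\sup_{\psi}\ \frac{\sum_k\tau\sum_K\psi_K^k\big(m_K\dot\rho_K+\sum_{\sigma\in\Sigma_K}m_\sigma\Lc_\sigma g_{K,\sigma}\big)}{\big(\sum_k\tau\sum_{\sigma=K|L}\Lc_\sigma(\psi_L^k-\psi_K^k)^2m_\sigma/d_\sigma\big)^{1/2}},
\]
where $\psi$ ranges over the discrete potentials on $\Tc$. Proposition \ref{prop:stability} is thus an inf-sup inequality between densities and potentials, with constant $\beta_h$. For the plain scheme on uniformly refined meshes, the constant is at best of order $h$, as the competitors in the proof of theorem \ref{th:oscillations} show.
\end{remark}

\subsection{Convergence of the density}

The bound $r=O(h)$ gives $\delta\leq C\sqrt h$ for minimizers, which corresponds to the estimate of \cite{NT}. This is not enough for proposition \ref{prop:stability}. To improve it, we must rule out that the discrete mass gathers where $\omega$ is small.

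\begin{lemma}\label{lem:concentration}
There are constants $M_0\geq1$ and $C$ with the following property. If $M_0\leq M\leq1/h$, $\ell=\sqrt{Mh}$ and $W=(\ell^2+\omega^2)^{-1}$, then every admissible pair satisfies
\[
\iint\rho_hW\leq C\iint\rho W+C\frac{\delta^2}{\ell^4}.
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on $M$. Extend $\omega$ to a $\zeta$-Lipschitz function on $\mathbb R^3$. The function $W^{-1/2}$ is $\zeta$-Lipschitz and at least $\ell$, so $W$ varies by a bounded factor over distances of order $\ell$. Its mollification $\tilde W$ at scale $\ell$ is therefore comparable to $W$, and $|D^i\tilde W|\leq C\ell^{-i}\tilde W$ for $i=1,2$. Set
\[
Z(t,x)=\int_0^1\tilde W(t',X_{t,t'}(x))\,\ed t',\qquad \psi(t,x)=\int_t^1\tilde W(t',X_{t,t'}(x))\,\ed t'+(1-t)Z(t,x),
\]
and $Y=\tilde W+Z\leq C\ell^{-2}$. As $Z$ is constant along the flow, $\partial_t\psi+v\cdot\nabla\psi=-Y$. Moreover $\psi(1,\cdot)=0$, $\psi(0,\cdot)=2Z(0,\cdot)$, and
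\[
|DZ|\leq CZ/\ell,\qquad |\nabla\psi|\leq CY/\ell,\qquad |D\nabla\psi|\leq CY/\ell^2 .
\]
In particular $Z$ and $Y$ vary by a bounded factor over distances of order $h\leq\ell$. It follows that
\[
\int_\Omega(\rho_h\psi)(0,\cdot)\leq C\int_\Omega\rho^{in}Z(0,\cdot)\leq C\iint\rho W .
\]
Let $y=\iint\rho_hY$ and $Y_T^k=Y(\bar t^k,x_T)$, so that $\langle\hat\rho\,Y\rangle\leq Cy$. We apply lemma \ref{lem:weak} on $[0,1]$, and use $h|\dot\rho|\leq C(\hat\rho+Q)$ and \eqref{eq:CS}:
\[
y\leq C\iint\rho W+\frac C\ell\langle QY\rangle+\frac{Ch}{\ell^2}\langle\hat\rho\,Y\rangle\leq C\iint\rho W+\frac{C\delta}{\ell^2}\sqrt y+\frac CMy .
\]
For $M_0$ large the last term is absorbed. Young's inequality and $W\leq CY$ conclude the proof.
\end{proof}

The size of the consistency error will be
\[
\Theta_h=h^2\iint\frac\rho{h+\omega^2}\ \in\ [h^2/2,\,h].
\]

\begin{proposition}\label{prop:energy}
Every admissible pair with $\Bc(\brho,\bF)\leq\min\Bc+h^2$ satisfies $\delta^2\leq C\Theta_h$.
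\end{proposition}

\begin{proof}
By \eqref{eq:action} and lemma \ref{lem:competitor}, $\delta^2\leq\langle\bar\rho\,r\rangle+Ch^2$. It is thus enough to prove
\begin{equation}\label{eq:absorb}
|\langle\bar\rho\,r\rangle|\leq\tfrac12\delta^2+C\Theta_h .
\end{equation}
Let $M,\ell,W$ be as in lemma \ref{lem:concentration}, with $M$ to be fixed at the end. That lemma gives
\begin{equation}\label{eq:J}
J:=h^2\iint\rho_hW\leq C\Theta_h+C\delta^2/M^2 .
\end{equation}

Fix an interior edge $e$, and evaluate $v$, $\omega$ and $W$ at $(t,x_e)$. Since $\partial_tv=-Sv$, the vector $v$ vanishes either for all $t$ or for none. In the first case $e$ does not contribute to \eqref{eq:residualjump}. In the second, $u=v/|v|$ satisfies $|u'|\leq C$. For $\pi\in\Pc_e$ and $e'\in\pi$ define the functions of time
\[
p_\pi=\min_{e''\in\pi}|u\cdot n_{e''}|,\qquad P=\ell^2+\sum_{\pi\in\Pc_e}p_\pi^2,\qquad f_{\pi,e'}=\frac{w_e\cdot u}P\,\frac{p_\pi^2}{u\cdot n_{e'}} .
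\]
By \eqref{eq:infsup}, $1/P\leq W$. The quotient $p_\pi^2/(u\cdot n_{e'})$ is Lipschitz and at most $p_\pi$ in modulus, and $|P'|\leq C\sqrt P$. As $W\geq1/2$, we obtain
\begin{equation}\label{eq:f}
|f_{\pi,e'}|\leq C\sqrt W,\qquad |f_{\pi,e'}'|\leq CW .
\end{equation}
Since $[\bar\rho]_e=\sum_{e'\in\pi}[\bar\rho]_{e'}$ for every $\pi$,
\[
(w_e\cdot v)[\bar\rho]_e=\frac{\ell^2}P(w_e\cdot v)[\bar\rho]_e+\sum_{\pi\in\Pc_e}\sum_{e'\in\pi}f_{\pi,e'}\,(v\cdot n_{e'})[\bar\rho]_{e'} .
\]
We insert this in \eqref{eq:residualjump}. The first term contributes at most $Ch\ell^2\iint\rho_hW=CMJ$. In the others, let $T$ be a triangle containing $e'$. By \eqref{eq:edge},
\[
(v\cdot n_{e'})[\bar\rho]_{e'}=-bh\dot\rho_T+O(Q_T),
\]
with $b$ bounded and independent of time. By \eqref{eq:f} and \eqref{eq:CS}, the terms $O(Q_T)$ contribute at most $C\delta\sqrt J$. The remaining terms have the form $bh^4\sum_kf_{\pi,e'}(\bar t^k)(\rho_T^k-\rho_T^{k-1})$. After summation by parts in $k$, their total is at most
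\[
CJ+Ch^2\int_\Omega\rho^{in}\sqrt{W(0,\cdot)}+Ch^2\int_\Omega\rho^f\sqrt{W(1,\cdot)} .
\]
The function $W^{-1/2}$ is bounded and Lipschitz along the flow, so that
\[
\int_0^1W(t,X_{0,t}(x))\,\ed t\geq\int_0^1\big(W(0,x)^{-1/2}+Ct\big)^{-2}\ed t\geq c\sqrt{W(0,x)} .
\]
The same holds from the final time. Both boundary terms are therefore at most $Ch^2\iint\rho W\leq C\Theta_h$. Collecting the estimates and using \eqref{eq:J},
\[
|\langle\bar\rho\,r\rangle|\leq C(MJ+\delta\sqrt J+\Theta_h)\leq CM\Theta_h+C\delta\sqrt{\Theta_h}+C\delta^2/M,
\]
with $C$ independent of $M$. Fixing $M$ large gives \eqref{eq:absorb}.
\end{proof}

We can now state the main result.

\begin{theorem}[Convergence of the density]\label{th:density}
Let $(\rho,\phi)$ be a regular geodesic, and let the discretization satisfy \eqref{eq:mesh} and the inf-sup condition with weight $\omega$. Let $(\brho,\bF)$ be a minimizer for the nested scheme with either reconstruction, or for the single mesh scheme with harmonic reconstruction. Then, for all $s\in[h^{1/4},1]$,
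\begin{equation}\label{eq:main}
\|\rho_h-\rho\|_{L^1}\leq C\Big(\mu(s)+\frac{\sqrt{\Theta_h}}{\beta_h(s)}\Big),\qquad \|\rho_h-\rho\|_{L^1(G_s)}\leq C\Big(\frac{\sqrt{\Theta_h}}{\beta_h(s)}\Big)^{1/2}.
\end{equation}
In particular, the following holds as $h\to0$ with $\zeta$ and $\omega$ fixed:
\begin{enumerate}
\item for the harmonic reconstruction, $\rho_h\to\rho$ in $L^1$ if $\omega|v|>0$ $\rho$-almost everywhere;
\item for the linear reconstruction, $\rho_h\to\rho$ in $L^1$ if in addition $\iint\rho\,\omega^{-2/3}<\infty$;
\item if $\omega|v|\geq s_0>0$ on the support of $\rho$, then, with $C$ depending also on $s_0$,
\[
\|\rho_h-\rho\|_{L^1}\leq\begin{cases}Ch^{1/3}&\text{for the linear reconstruction},\\ Ch^{1/2}&\text{for the harmonic reconstruction}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{prop:stability} and \ref{prop:energy} give \eqref{eq:main}. We have
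\[
\frac h{h+\omega^2}\leq1,\qquad\frac{h^{2/3}}{h+\omega^2}\leq\omega^{-2/3},
\]
and both quotients tend to zero where $\omega>0$. By dominated convergence, $\Theta_h=o(h)$ in case (1) and $\Theta_h=o(h^{4/3})$ in case (2). Hence $\limsup_{h\to0}\|\rho_h-\rho\|_{L^1}\leq C\mu(s)$ for each fixed $s$, and $\mu(s)\to0$ as $s\to0$. In case (3), $\Theta_h\leq Ch^2$ and $\mu(s)=0$ for a fixed $s<s_0$.
\end{proof}

\begin{corollary}\label{cor:meshes}
Consider a regular geodesic and the minimizers of a stabilized scheme, on a family of discretizations satisfying \eqref{eq:mesh} with $h\to0$.
\begin{enumerate}
\item If the meshes are in general position, then $\rho_h\to\rho$ in $L^1$ on every compact subset of $\{v\neq0\}$. The convergence holds on all of $[0,1]\times\Omega$ if the fixed points of the optimal map are $\rho^{in}$-negligible.
\item If the normals belong to a finite set $\mathcal N$, then $\rho_h\to\rho$ in $L^1$ provided that
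\begin{equation}\label{eq:nonresonant}
\int_\Omega\rho^{in}\,|v(0,\cdot)\cdot n|^{-2/3}<\infty\qquad\text{for all }n\in\mathcal N .
\end{equation}
For the harmonic reconstruction it suffices that $v(0,\cdot)\cdot n\neq0$ $\rho^{in}$-almost everywhere, for all $n\in\mathcal N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply theorem \ref{th:density} with the weights of examples \ref{ex:general} and \ref{ex:finite}. In the first case $\Theta_h\leq Ch^2$. Since $v$ is constant along the flow, the conditions on $v$ can be checked at $t=0$, and the optimal map is $x\mapsto x+v(0,x)$.
\end{proof}

\begin{remark}
The momentum converges as well. Indeed, \eqref{eq:Fh} and lemma \ref{lem:jumps} with $\Lambda=1$ give $\|F_h-\rho v\|_{L^1}\leq C(E+\delta)$. Moreover, theorem \ref{th:density} holds for every admissible pair whose action is within $h^2$ of the minimum. By the duality gap bound in \cite[Section 4]{NT}, this includes the solutions of the barrier problem with parameter at most $h^2/|\Omega|$.
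\end{remark}

\section{Oscillations}\label{sec:oscillations}

We now consider the plain scheme. Fix an acute triangulation $\Tc_0$ of $\Omega$, and let $\Tc'$ be obtained from it by $j$ uniform refinements, each triangle being cut into four. We take $h=2^{-j}\operatorname{diam}\Omega$ and $\tau\leq\zeta h$, so that \eqref{eq:mesh} holds for $\zeta$ large. A triangle $T\subset T_0\in\Tc_0$ is a translate of $\chi_T2^{-j}T_0$, with $\chi_T=\pm1$. Inside $T_0$, neighbors have opposite signs and $d_{T,e}=d_{U,e}$. The piecewise constant function $\chi$ converges weakly-$*$ to zero as $j\to\infty$. For $x\in T_0$ we define
\[
\gamma(t,x)=\frac1{m_{T_0}}\sum_{e\subset\partial T_0}m_ed_{T_0,e}^2\,\big(v(t,x)\cdot n_{T_0,e}\big)\big(n_{T_0,e}\cdot S(t,x)n_{T_0,e}\big),
\]
where the sum is over the three sides of $T_0$.

As in the counterexamples of \cite{GKM}, oscillations lower the action. Here the mesh is isotropic and the gain is only of order $h$, so it leaves no trace in the limit cost. However, a checkerboard is invisible to the linear reconstruction and costs only $O(h^2)$ to create. The minimizer therefore makes it as large as positivity allows.

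\begin{theorem}[Instability of the plain scheme]\label{th:oscillations}
Let $(\rho,\phi)$ be a regular geodesic with $\rho^{in}$ continuous. As $j\to\infty$, the densities of any minimizers of the plain scheme converge to $\rho$ weakly as measures, and
\[
\iint_{\{\chi\gamma<0\}}|\gamma|\,\rho_h\to0,\qquad \liminf_{j\to\infty}\|\rho_h-\rho\|_{L^1}\geq\iint_{\{\gamma\neq0\}}\rho .
\]
If no triangle of $\Tc_0$ is equilateral, then $\gamma\neq0$ almost everywhere on $\{\det S\neq0\}$.
\end{theorem}

\begin{proof}
We first check the weak convergence, which is also a case of the results of \cite{Lav}. Lemmas \ref{lem:action} and \ref{lem:competitor} give $\Ec\leq Ch$. For smooth $f$, the function $\psi(t,x)=-\int_t^1f(t',X_{t,t'}(x))\,\ed t'$ solves $\partial_t\psi+v\cdot\nabla\psi=f$ and vanishes at $t=1$. In \eqref{eq:parts} we may replace $F_{K,\sigma}$ by $\Lc_\sigma g_{K,\sigma}$ with an error $O(\sqrt{\Ec})$. By \eqref{eq:isotropy}, the right-hand side is then $\iint\rho_hf+o(1)$. The left-hand side tends to $-\int_\Omega\rho^{in}\psi(0,\cdot)=\iint\rho f$.

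If $T$ does not touch the edges of $\Tc_0$, then $d_e=2d_{T,e}$ in \eqref{eq:residual}, and so $2^jr_T=\chi_T\gamma+O(h)$ on $I_k\times T$. On the other triangles $2^jr_T$ is bounded. For any admissible densities which converge weakly to $\rho$, the mass of these other triangles tends to zero, and therefore
\begin{equation}\label{eq:gain}
2^j\langle\bar\rho\,r\rangle=\iint\rho_h\chi\gamma+o(1).
\end{equation}

Let $a$ be a smooth function with compact support in $\{\rho>0,\ 0<t<1\}$, away from the edges of $\Tc_0$, and such that $|a|<\rho$ on its support. With $a_e^k=a(t^k,x_e)$, we perturb the pair of lemma \ref{lem:competitor}:
\[
\rho_T^\sharp=\rho_T^*+\frac{\chi_T}{2m_T}\sum_{e\subset\partial T}m_ed_{T,e}\,a_e,\qquad F_{T,e}^\sharp=F_{T,e}^*-\frac{\chi_T}2d_{T,e}\,\dot a_e .
\]
The new flux is conservative and \eqref{eq:continuity} still holds. Since $\sum_{e\subset\partial T}m_ed_{T,e}=2m_T$, we have $\rho_h^\sharp=\rho_h^*+\chi a+O(h)$, with constants now depending on $a$. For large $j$, the densities $\rho_h^*$ and $\rho_h^\sharp$ are thus bounded from below by a positive constant near the support of $a$. The perturbation changes both the flux and $\Lc_\sigma$ by $O(h)$, so that $\Ec(\brho^\sharp,\bF^\sharp)=O(h^2)$.

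By minimality and \eqref{eq:action}, $\langle\bar\rho\,r\rangle\geq\langle\bar\rho^\sharp r\rangle-O(h^2)$. Then \eqref{eq:gain} gives
\[
\liminf_{j\to\infty}\iint\rho_h\chi\gamma\geq\lim_{j\to\infty}\iint(\rho+\chi a)\chi\gamma=\iint a\gamma .
\]
The supremum of the right-hand side over $a$ is $\iint\rho|\gamma|$. On the other hand, $|\gamma|$ is bounded and continuous almost everywhere, so $\iint\rho_h|\gamma|\to\iint\rho|\gamma|$. Hence $\iint\rho_h(|\gamma|-\chi\gamma)\to0$, which is the first assertion. For $\eta>0$ let $N_\eta=\{\chi\gamma<-\eta\}$. Then
\[
\|\rho_h-\rho\|_{L^1}\geq2\iint_{N_\eta}(\rho-\rho_h)\ \longrightarrow\ \iint_{\{|\gamma|>\eta\}}\rho ,
\]
and letting $\eta\to0$ gives the second.

Finally, fix $T_0$ and let $\gamma_0$ be given by the corresponding formula on all of $[0,1]\times\Omega$. Along the trajectory starting at $x$ we have $v=v_0$ and $S=S_0(\mathrm{Id}+tS_0)^{-1}$, where $v_0=v(0,x)$ and $S_0=S(0,x)$. So $\gamma_0$ is a rational function of $t$ there, and $S$ is invertible exactly when $S_0$ is. In that case \eqref{eq:moment} shows that this rational function satisfies $t\gamma_0\to3\,b\cdot v_0$ as $t\to\infty$, where $b$ is the vector from the circumcenter of $T_0$ to its centroid. If $T_0$ is not equilateral then $b\neq0$. The gradient $S_0b$ of $b\cdot v_0$ does not vanish on $\{\det S_0\neq0\}$, so $b\cdot v_0\neq0$ almost everywhere on this set. Thus $\gamma_0$ has finitely many zeros on almost every such trajectory, which proves the last claim.
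\end{proof}

The two behaviors occur on the same meshes and with the same data.

\begin{corollary}\label{cor:dichotomy}
Suppose that $\Tc_0$ has no equilateral triangle. Consider a regular geodesic such that $\rho^{in}$ is continuous and $\nabla^2\phi(0,\cdot)$ is invertible on its support. On the uniform refinements of $\Tc_0$, the minimizers satisfy $\|\rho_h-\rho\|_{L^1}\to0$ for the three stabilized schemes, and $\liminf\|\rho_h-\rho\|_{L^1}\geq1$ for the plain one.
\end{corollary}

\begin{proof}
For every unit vector $n$, the gradient of $v(0,\cdot)\cdot n$ does not vanish on the support of $\rho^{in}$. Since $\rho^{in}$ is bounded, \eqref{eq:nonresonant} holds. We apply corollary \ref{cor:meshes} and theorem \ref{th:oscillations}.
\end{proof}

\begin{remark}
Such data are obtained by taking $\phi(0,\cdot)$ smooth, compactly supported and small in $C^2$, and $\sqrt{\rho^{in}}$ smooth and supported where its Hessian is invertible. Note also that $\gamma$ vanishes where the transport is a translation. This agrees with the experiments of \cite{NT}, in which the oscillations fade under refinement for a translation and persist for a compression. Those two tests are not literally covered here, since their potentials do not satisfy the boundary condition in \eqref{eq:geodesic}.
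\end{remark}

\section{Perspectives}\label{sec:perspectives}

We have shown that nested meshes and the harmonic reconstruction both yield an inf-sup inequality for the density, strong enough to give convergence in norm, and we have traced the oscillations of the plain scheme to a first order term in its action. The following questions are left open.
\begin{enumerate}
\item Our conditions are sufficient, and we have not shown that they are necessary. We do not treat mass which stays at rest, or which travels exactly along straight lines of the mesh. We do not claim that the rates are optimal.
\item The potential is assumed to be of class $C^3$ on the whole domain. Optimal maps with singularities, which occur when the mass splits, would need a different consistency argument.
\item The analysis is two-dimensional. The proof of lemma \ref{lem:edge} suggests what to ask of a nested mesh in three dimensions: the continuity equations of the subcells should determine one equation for each face of the coarse cell.
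\end{enumerate}

\end{document}
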